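# MAXIMAL DATA PILING CLUSTERING ON A LATENT MANIFOLD ESTIMATES A CUT OF LEAST WEIGHTED AREA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maximal data piling (MDP) clustering divides a high dimensional sample into the two groups whose affine hulls are farthest apart. We identify the population partition that it estimates in a noisy Gaussian latent variable model on a closed manifold of dimension at least two. The covariance kernel is fixed and is, up to a compact perturbation, a regularly or rapidly varying function of the Laplacian. The sample size $N$ grows, the dimension satisfies $\liminf d/N>1$, and each group must hold a fixed fraction of the sample. The normalized inverse squared MDP distance then converges to an explicit constant times a density-weighted area of the boundary between the groups, and the optimal splits accumulate only at cuts of least weighted area. The main tool is a sharp lower bound for the spectral tail of a binary function. In the same model, the MDP tree with a simple stopping rule recovers the connected components exactly when each exceeds the minimum size. On a connected manifold the maximal distance is attained asymptotically in $O(dN^2)$ operations, whereas the usual singular vector approximation can fail.

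*Key words and phrases:* Cheeger cut, Gamma-convergence, high dimension, low sample size data, maximal data piling, subordination.

## 1. Introduction

A clustering criterion is hard to interpret until one knows what it estimates. Population targets are known for $k$-means (Pollard (1981)), spectral clustering (von Luxburg, Belkin, and Bousquet (2008)), and balanced graph cuts (García Trillos et al. (2016)).

For high dimension, low sample size (HDLSS) data, Ahn, Lee, and Yoon (2012) proposed to maximize the distance between the affine hulls of two groups, called the maximal data piling (MDP) distance. Their justification holds the sample size $N$ fixed and lets the dimension $d$ grow, so that each of two clusters becomes a regular simplex. The comparisons in Terada (2013) and Sarkar and Ghosh (2020) also rest on this geometry. It gives a cluster no internal shape, and so it does not say where the method cuts a curved or unevenly populated data set.

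We answer this question for a Gaussian model in which the observations are noisy images of latent points on a closed manifold of dimension $m\ge2$. Let $\rho$ be the latent density, $\sigma^2>0$ the noise variance, and $s\in(m/2,\infty]$ the smoothness index of the covariance kernel. Under the conditions of Section 2.2, MDP clustering asymptotically minimizes

$$
\int_{\partial E}\Big(\frac{\rho}{\sigma^2}\Big)^{1-1/(2s)}
$$

over the sets $E$ allowed by the minimum cluster size. Thus a criterion defined by linear algebra alone looks for a small boundary through a region of low density. No graph or bandwidth is supplied to it.

Three lines of earlier work are closest. First, cuts of neighborhood graphs converge to weighted areas when the user shrinks the bandwidth at a suitable rate (Narayanan, Belkin, and Niyogi (2006); García Trillos and Slepčev (2016)). Those criteria have nonnegative, local weights. The MDP criterion is the inverse of a random Gram matrix, with entries of both signs, and its kernel does not shrink. Second, the population form of the criterion is that of discriminative least squares clustering (Bach and Harchaoui (2007)), whose linear version was analyzed for Gaussian mixtures by Davis, Díaz, and Wang (2021). Our results also give the limit of its kernel version with a fixed ridge. Third, for finite $s$ the criterion leads to a higher order analogue of the phase transition energy of Modica (1987). Euclidean energies of that kind are known to converge to perimeters, with a constant defined by a variational problem (Solci (2024); Braides and Picerni (2026)). For the energy that arises here we obtain the constant in closed form, and we include $s=\infty$.

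Section 2 describes the criterion and the model. Section 3 states the limit theorems, the spectral inequality behind them, and the results on stopping and computation. Section 4 gives examples and Section 5 a discussion. All proofs are in the Appendix.

## 2. Maximal Data Piling Clustering

### 2.1. The maximal data piling distance

Let $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_N]$ be a $d\times N$ data matrix with affinely independent columns, and let $\mathbf Z$ be obtained by subtracting the mean column. A nonconstant label vector $\boldsymbol\ell\in\{-1,1\}^N$ defines two groups. The distance between their affine hulls satisfies (Ahn and Marron (2010))

$$
D^2_{\rm MDP}(\boldsymbol\ell)=\frac{4}{\boldsymbol\ell'(\mathbf Z'\mathbf Z)^\dagger\boldsymbol\ell}. \tag{2.1}
$$

Call $\boldsymbol\ell$ *admissible* if both groups have at least $G$ members. An *MDP split* is an admissible maximizer of (2.1). Ahn, Lee, and Yoon (2012) approximate it by thresholding one of the leading eigenvectors of $\mathbf Z'\mathbf Z$.

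### 2.2. A latent manifold model

Let $M$ be a smooth compact Riemannian manifold without boundary, of dimension $m\ge2$ and not necessarily connected. Write $dv$ for its volume measure and $\|\cdot\|$ for the norm of $L^2(dv)$. Let $L=\sqrt{-\Delta_M}$, with orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j$.

The latent points $z_1,z_2,\ldots$ are independent with law $P=\rho\,dv$. The $a$th variable of the $i$th observation is

$$
X_{ai}=\mu_a+\Phi_a(z_i)+\sigma(z_i)\,\xi_{ai},\qquad a\le d,\quad i\le N. \tag{2.2}
$$

The $\mu_a$ are constants, the $\Phi_a$ are centered Gaussian processes with covariance kernel $k$, and the $\xi_{ai}$ are standard normal. All the random elements are independent. This is the Gaussian process latent variable model of Lawrence (2005) with heteroscedastic noise; see Whiteley, Gray, and Rubin-Delanchy (2022) for such models as a description of high dimensional data. Only $\mathbf X$ is observed. We use the following conditions as $N\to\infty$.

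(a) The functions $\rho$ and $\sigma$ are continuous and positive.

(b) $\liminf d/N>1$.

(c) The function $\psi:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing. For some $s\in(m/2,\infty]$ and every $t>1$, $\psi(t\lambda)/\psi(\lambda)\to t^{-2s}$ as $\lambda\to\infty$, where $t^{-\infty}=0$.

(d) The reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the continuous $f$ with $\|f\|_\psi^2=\sum_j\langle f,e_j\rangle^2/\psi(\lambda_j)<\infty$. Moreover, $\|f\|_k^2=\|f\|_\psi^2+\langle Bf,f\rangle_\psi$ for a compact operator $B$.

(e) $G/N\to\alpha\in(0,1/2)$.

The basic kernel satisfying (d) is $k_\psi(z,z')=\sum_j\psi(\lambda_j)e_j(z)e_j(z')$. The data matrices for different $N$ may be coupled in any way in the almost sure statements below.

## 3. Theoretical Properties

### 3.1. Large sample asymptotics

For large $N$ choose a length $\varepsilon=\varepsilon_N\to0$ with $N\psi(1/\varepsilon)=1$, and put

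$$
F_N(\boldsymbol\ell)=\frac{4(d-N+2)}{N\varepsilon\,D^2_{\rm MDP}(\boldsymbol\ell)}. \tag{3.1}
$$

An MDP split minimizes $F_N$, so the method itself does not use $\varepsilon$. Let

$$
w=\frac{\rho}{\sigma^2},\qquad \theta=1-\frac1{2s},\qquad c_s=\frac{2}{s\sin\{\pi/(2s)\}},\qquad c_\infty=\frac4\pi .
$$

For a Borel set $E\subset M$, let $\ell_E$ equal $1$ on $E$ and $-1$ elsewhere, and let $\boldsymbol\ell_E=(\ell_E(z_i))_{i\le N}$. Let $\mathrm{Per}_E$ be the perimeter measure of $E$, which is surface measure on $\partial E$ when the boundary is smooth. The *weighted area* is

$$
\mathcal A(E)=\int w^\theta\,d\mathrm{Per}_E, \tag{3.2}
$$

with $\mathcal A(E)=\infty$ when the perimeter is infinite.

**Theorem 1.** *Assume* (a)–(d). *For every Borel set $E$ with $0<P(E)<1$, $F_N(\boldsymbol\ell_E)\to c_s\mathcal A(E)$ almost surely.*

Theorem 1 concerns a split fixed in advance. The method searches exponentially many splits and could conceivably profit from the noise, or from labels that alternate on a fine scale. Our main result shows that it does not. Put

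$$
A_\alpha=\min\{\mathcal A(E):\alpha\le P(E)\le1-\alpha\},
$$

and call a minimizer a *least-area cut*. The minimum is attained, by compactness and lower semicontinuity for sets of finite perimeter. It is positive when $M$ is connected. Say that label vectors $\boldsymbol\ell^N$ *converge to* $E$ if $N^{-1}\sum_i\ell_i^N\varphi(z_i)\to\int\varphi\,\ell_E\,dP$ for every continuous $\varphi$.

**Theorem 2.** *Assume* (a)–(e). *With probability one, the following hold.*

(i) *The minimum of $F_N$ over admissible label vectors tends to $c_sA_\alpha$.*

(ii) *Let $\boldsymbol\ell^N$ be MDP splits, or any admissible label vectors with $F_N(\boldsymbol\ell^N)\to c_sA_\alpha$. Every subsequence has a further subsequence that converges to a least-area cut.*

(iii) *If the least-area cut $E^*$ is unique up to complementation and null sets, the proportion of entries in which such $\boldsymbol\ell^N$ differ from the nearer of $\pm\boldsymbol\ell_{E^*}$ tends to zero.*

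Given the metric, the target depends on the kernel only through $s$. In particular, it does not depend on the operator $B$ in (d).

### 3.2. The spectral tail of a binary function

The constant $c_s$ comes from a deterministic result. Let $T(f;\Lambda)=\sum_{\lambda_j>\Lambda}\langle f,e_j\rangle^2$. A function is *binary* if its values are $\pm1$.

**Theorem 3.** *Let $\Lambda_n\to\infty$, and let $\ell_n$ be measurable binary functions on $M$.*

(i) *If $\Lambda_nT(\ell_n;\Lambda_n)$ is bounded, then $\{\ell_n\}$ is relatively compact in $L^1$.*

(ii) *Suppose that $\ell_n\to\ell_E$ in $L^1$, that $\sup_n\|f_n\|<\infty$, and that $T(f_n;\Lambda_n)=0$. Then, for every open $V\subset M$,*

$$
\liminf_n\ \Lambda_n\int_V(f_n-\ell_n)^2\,dv\ \ge\ \frac4\pi\,\mathrm{Per}_E(V).
$$

(iii) *For every Borel set $E$, $\Lambda T(\ell_E;\Lambda)\to(4/\pi)\mathrm{Per}_E(M)$ as $\Lambda\to\infty$.*

Fourier formulas for the perimeter of a fixed Euclidean set, of the type in (iii), are given by Beretti and Gennaioli (2024). The important part here is (ii), where the functions vary with $n$ and the constant stays the same. We derive it from the subordination theorem of Rogosinski (1943). The proof of (i) adapts the subadditivity idea that Kindler, Kirshner, and O'Donnell (2018) used for Fourier tails of Boolean functions.

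### 3.3. Several clusters and a stopping criterion

Ahn, Lee, and Yoon (2012, Section 3.1) conjectured that their splits respect the clusters when more than two are present. The next theorem is a version of this statement for growing $N$, with the connected components of $M$ as the clusters.

Apply MDP splits recursively, using at each node only the observations in that node and the same $G$. Declare a node terminal if it has no admissible split, or if its maximal squared distance is below $d/\sqrt N$.

**Theorem 4.** *Assume* (a)–(e), *and suppose that every connected component of $M$ has probability greater than $\alpha$. Almost surely, for all large $N$, the terminal nodes are exactly the groups of observations belonging to the different components.*

The number of clusters is therefore estimated consistently, and eventually no observation is misplaced.

### 3.4. Computing the split

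Let $r$ be the largest integer with $(2r+1)^r\le N$, and consider the following search.

> For each $\boldsymbol\beta\in\{-r,\ldots,r\}^r$ with $\sum_t\beta_t=0$:
>
> 1. Sort the scores $\mathbf x_i'\sum_{t\le r}\beta_t\mathbf x_t$, $i=1,\ldots,N$.
> 2. Evaluate (2.1) at every admissible cut of the sorted list.
>
> Return the candidate with the greatest distance.

Once $(\mathbf Z'\mathbf Z)^\dagger$ is available, changing one label updates (2.1) in $O(N)$ operations. The search therefore takes $O(dN^2)$ arithmetic operations in all.

**Theorem 5.** *Assume* (a)–(e), *and let $M$ be connected. Almost surely, the ratio of the returned distance to the maximal admissible MDP distance tends to one. Hence Theorem* 2(ii) *and* (iii) *apply to the returned split.*

Since $r$ grows very slowly, this is a statement about asymptotic complexity and not a recommendation for small samples.

## 4. Examples

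The Matérn kernels on $M$ have $\psi(\lambda)=(a+\lambda^2)^{-s}$ with $a>0$, so $\varepsilon\sim N^{-1/(2s)}$. Heat kernels have $\psi(\lambda)=e^{-a\lambda^2}$, so $s=\infty$ and $\varepsilon=(a/\log N)^{1/2}$. The Gaussian radial kernel on a sphere also has $s=\infty$, because its eigenvalues decrease with the degree and their successive ratios tend to zero. Adding finitely many terms $h(z)h(z')$ with $h\in\mathcal H$ changes the squared norm by a form of finite rank. Thus (d) permits finitely many such factors of any fixed strength.

Take the unit sphere $S^2$ with uniform $\rho$, $\sigma=1$, and $\psi(\lambda)=(1+\lambda^2)^{-2}$. By the isoperimetric inequality, the least-area cuts are the caps of probability $\alpha$ and their complements. Theorem 2 gives

$$
\max D^2_{\rm MDP}\sim\frac{2(d-N+2)}{\pi^{1/4}\sqrt{\alpha(1-\alpha)}\,N^{3/4}} .
$$

Strong factors leave this limit unchanged, but they determine the leading singular vectors. The agreement between the MDP split and the singular vector split in the simplex model does not carry over.

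**Proposition 1.** *Let $M=S^2$, let $\rho$ and $\sigma$ be constant, and assume* (b), (c), *and* (e). *For each fixed $p$ there are a kernel satisfying* (d) *and a constant $c>0$ with the following property. Almost surely, for all large $N$, every admissible split obtained by thresholding one of the first $p$ eigenvectors of $\mathbf Z'\mathbf Z$ has squared distance at most $1-c$ times the maximum. Every limit of such splits differs from every least-area cut on a set of probability at least $\alpha$.*

## 5. Discussion

In model (2.2), the MDP distance is of order $\sqrt d$ across a gap between components. Across a cut of finite positive area it is of the smaller order $\{d/(N\varepsilon)\}^{1/2}$, and its leading coefficient measures that area. Normality enters the limit theorems only through Lemma 5. The proofs also give Theorems 1 and 2 with $F_N$ replaced by $J/(N\varepsilon)$, where $J$ is the kernel least squares criterion (A.11).

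Several questions remain open. We give no convergence rates, and for heat kernels $\varepsilon$ decreases only logarithmically. We do not treat $\sigma=0$ or manifolds with boundary. For the latter reason, we do not describe the splits that follow a cut through a connected component. Theorem 4 also leaves the fixed-$N$ form of the conjecture untouched.

## Appendix

We prove Theorem 3 first. The positive constants $c$ and $C$ may change from line to line, and $\operatorname{sign}0=1$. Let $\Pi_\Lambda$ be the projection on the span of $\{e_j:\lambda_j\le\Lambda\}$. On $\mathbb R^m$, let $\Pi^0_\Lambda$ be the Fourier projection on $|\xi|\le\Lambda$, and let $T^0(g;\Lambda)=\|g-\Pi_\Lambda^0g\|^2$.

A *step* is a smooth nondecreasing function on $[0,\infty)$ that vanishes near $0$ and is constant near $\infty$. For $0<\eta\le1/2$, an *$\eta$-chart* is a coordinate patch in which the metric tensor has eigenvalues between $(1+\eta)^{-2}$ and $(1+\eta)^2$.

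We use the semiclassical calculus in Zworski (2012, Chapter 14). For a step $b$, the operator $b(hL)$ is pseudodifferential of order zero with principal symbol $b(|\xi|)$. Principal symbols multiply, and an operator of order zero with vanishing principal symbol has $L^2$ norm $O(h)$. Hence, for smooth $\chi$,

$$
\|b(hL)(\chi f)-\chi\,b(hL)f\|\le Ch\|f\|. \tag{A.1}
$$

If $\chi$ has compact support in an $\eta$-chart, inserting smooth frequency cutoffs with disjointly supported symbols gives

$$
T^0(\chi\Pi_\Lambda f;(1+2\eta)\Lambda)\le\frac{C\|f\|^2}{\Lambda^2},\qquad
T(\chi\Pi^0_\Lambda g;(1+2\eta)\Lambda)\le\frac{C\|g\|^2}{\Lambda^2}. \tag{A.2}
$$

Let $g$ be supported in a fixed compact subset of the chart, and take $0\le\chi\le1$ equal to one there. Writing $g=\chi\Pi_\Lambda g+\chi(g-\Pi_\Lambda g)$ shows that

$$
T^0(g;(1+2\eta)\Lambda)^{1/2}\le(1+\eta)^mT(g;\Lambda)^{1/2}+C\|g\|/\Lambda. \tag{A.3}
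$$

The same holds with $T$ and $T^0$ exchanged. Standard facts on functions of bounded variation are taken from Ambrosio, Fusco, and Pallara (2000, Chapter 3).

**Lemma 1.** *Let $\ell_n$ be binary functions on a fixed circle, with means tending to zero, and let $\Lambda_n\to\infty$. The squared $L^2$ norm of the part of $\ell_n$ with angular frequencies above $\Lambda_n$ in absolute value is at least $\{8/\pi+o(1)\}/\Lambda_n$.*

**Proof.** By scaling, take the length to be $2\pi$. Rogosinski's theorem (Duren (1983, Theorem 6.2)) states the following. If $g=\sum g_jz^j$ and $g^*=\sum g_j^*z^j$ are analytic in the unit disk, and $g=g^*\circ\omega$ for an analytic self-map $\omega$ with $\omega(0)=0$, then $\sum_{j=1}^p|g_j|^2\le\sum_{j=1}^p|g_j^*|^2$ for every $p$.

Let $\ell$ be binary with mean $\mu\in(-1,1)$, and put $g(z)=\mu+2\sum_{j\ge1}\hat\ell_jz^j$. Its real part is the Poisson integral of $\ell$, so $g$ maps into the strip $|\mathrm{Re}\,z|<1$. Let $g^*$ map the disk conformally onto this strip, with $g^*(0)=\mu$. The theorem applies with $\omega=(g^*)^{-1}\circ g$.

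The boundary function of $\mathrm{Re}\,g^*$ is binary and equals one on a single arc, of length $a=\pi(1+\mu)$. It has the same mean and norm as $\ell$. The tail of $\ell$ above $p$ is therefore at least the tail of this arc function, which is

$$
\frac{16}{\pi}\sum_{j>p}\frac{\sin^2(ja/2)}{j^2}=\frac8{\pi p}+O(p^{-2}),
$$

uniformly for $a$ near $\pi$. ∎

**Lemma 2.** *Let $\Lambda_n\to\infty$, and let $f_n$ be real and bounded in $L^2(\mathbb R)$, with spectrum in $[-\Lambda_n,\Lambda_n]$. Let $\ell_n$ be binary and converge to $\ell$ in $L^1(I)$, where $I$ is bounded and open. Then*

$$
\liminf_n\Lambda_n\int_I(f_n-\ell_n)^2\ge\frac2\pi|\ell'|(I),
$$

*where $|\ell'|(I)$ is the total variation, possibly infinite.*

**Proof.** If $|\ell'|(I)\ge2p$, then $I$ contains $p$ disjoint open intervals on each of which $\ell$ is not almost everywhere constant. So it suffices to prove the bound $4/\pi$ when $I$ is one such interval. Pass to a subsequence along which the lower limit is attained, and assume that it is finite.

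Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on $[-1,1]$. Then $f_n'(t)=\int\Lambda_n^2\varphi'(\Lambda_n(t-y))f_n(y)\,dy$. Split $f_n$ into $\ell_n1_I$, $(f_n-\ell_n)1_I$, and $f_n1_{I^c}$. On compact subsets of $I$ these contribute $O(\Lambda_n)$, $O(\Lambda_n^{3/2}\Lambda_n^{-1/2})$, and $o(1)$. Thus $|f_n'|\le C\Lambda_n$ there.

Fix a compact interval $I'\subset I$ on which $\ell$ is not constant. Each zero of $f_n$ in $I'$ lies in an interval of length $c/\Lambda_n$ on which $|f_n-\ell_n|\ge1/2$. A maximal $1/\Lambda_n$-separated set of zeros therefore has bounded size. Along a further subsequence, the zeros in $I'$ accumulate at only finitely many points.

Since $f_n\to\ell$ in $L^2(I)$, the function $\ell$ is constant between these points. After a translation and possibly a change of sign, there is $a>0$ such that $\ell(t)=\operatorname{sign}t$ on $[-a,a]\subset I$, and $f_n(t)$ has the sign of $t$ on $a/4\le|t|\le a$ for large $n$.

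Take a smooth $0\le\chi\le1$, supported in $(-a,a)$ and equal to one on $[-a/4,a/4]$. Put $v_n=\chi f_n+(1-\chi)\operatorname{sign}t$. On $[-a,a]$,

$$
|v_n-\operatorname{sign}v_n|\le\big||f_n|-1\big|\le|f_n-\ell_n|.
$$

Reflect $v_n$ about $a$ to obtain a function on a circle of length $4a$. It is the sum of $\chi f_n$, its mirror image, and a fixed smooth function. Since $\hat\chi$ decays rapidly, its tail above $(1+\eta)\Lambda_n$ is $O(\Lambda_n^{-2})$ for each $\eta>0$. The tail of $\operatorname{sign}v_n$ above that frequency is thus at most $2\int_I(f_n-\ell_n)^2+o(1/\Lambda_n)$. The mean of $\operatorname{sign}v_n$ tends to zero. Apply Lemma 1 and let $\eta\to0$. ∎

**Proof of Theorem 3.** (i) Let $\ell$ be binary, $\Lambda\ge1$, and $\tau^2=T(\ell;\Lambda)+\Lambda^{-2}$. Let $\chi$ belong to a finite smooth partition of unity subordinate to $\frac12$-charts, and put $g=\chi\ell$. By (A.1), $T(g;2\Lambda)\le C\tau^2$. By (A.3), $T^0(g;4\Lambda)\le C\tau^2$.

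Write $\Delta_hg=g(\cdot+h)-g$. Two consecutive increments of a binary function cannot have the same strict sign, so $|\Delta_h\ell|\le|\Delta_h^2\ell|$. Hence $\|\Delta_hg\|\le\|\Delta_h^2g\|+C|h|$. If $|h|\le1/(8\Lambda)$, then $|e^{ih\cdot\xi}-1|\le1/2$ on $|\xi|\le4\Lambda$, so $\|\Delta_h^2g\|\le\frac12\|\Delta_hg\|+C\tau$. It follows that

$$
\|\Delta_hg\|\le C\tau,\qquad |h|\le1/(8\Lambda). \tag{A.4}
$$

Suppose that $\tau^2\le C/\Lambda$. Since $|\Delta_h\ell|=|\Delta_h\ell|^2/2$, (A.4) gives $\|\Delta_h(\chi^2\ell)\|_{L^1}\le C/\Lambda$ for these $h$. The triangle inequality then gives the bound $C(|h|+1/\Lambda)$ for all $h$. The Kolmogorov–Riesz theorem proves (i).

We record another consequence. Mollify each $g$ at radius $c/\Lambda$ and sum over the partition. By (A.4), the resulting function $v$ satisfies $\|v-\ell\|+\Lambda^{-1}\|\nabla v\|\le C\tau$. With $S(f;\Lambda)=\sum_j\min(1,\lambda_j^2/\Lambda^2)\langle f,e_j\rangle^2$, every binary $\ell$ therefore satisfies

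$$
S(\ell;\Lambda)\le C\{T(\ell;\Lambda)+\Lambda^{-2}\}. \tag{A.5}
$$

(ii) Pass to a subsequence attaining the lower limit, assumed finite, along which the measures $\Lambda_n(f_n-\ell_n)^2dv$ converge vaguely on $V$ to a measure $\nu$. Let $W$ be open with compact closure in the intersection of $V$ and an $\eta$-chart. By (A.2), $f_n$ agrees in $L^2(W)$, up to $O(1/\Lambda_n)$, with a function $g_n$ whose Euclidean spectrum lies in $|\xi|\le\Lambda_n'=(1+2\eta)\Lambda_n$. The $g_n$ are bounded in $L^2(\mathbb R^m)$.

Fix a unit vector $e$ and $\gamma>0$. Along a subsequence, $\ell_n\to\ell_E$ in $L^1$ on almost every slice of $W$ parallel to $e$. On almost every such line, $g_n$ has spectrum in $[-\Lambda_n',\Lambda_n']$. The slicing theorem says that $|\partial_e\ell_E|(W)$ is the integral of the variations on the slices. Lemma 2 and Fatou's lemma thus give

$$
\liminf_n\Big\{\Lambda_n'\int_W(g_n-\ell_n)^2+\gamma\int_{\mathbb R^m}g_n^2\Big\}\ge\frac2\pi|\partial_e\ell_E|(W).
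$$

The second term supplies the $L^2$ bound that Lemma 2 needs on each line.

Let $\gamma\to0$. We get $(1+C\eta)\nu(\overline W)\ge(2/\pi)|\partial_e\ell_E|(W)$, with $C$ depending only on $m$. By regularity this is an inequality between measures on the part of the chart in $V$. In particular, $E$ has locally finite perimeter there.

The density of $|\partial_e\ell_E|$ with respect to Euclidean perimeter is $2|e\cdot n_E|$, where $n_E$ is the unit normal. Taking the supremum over a countable dense set of directions gives $(1+C\eta)\nu\ge(4/\pi)\mathrm{Per}_E$. The $\eta$-charts cover $V$, and $\eta$ is arbitrary. This proves (ii).

(iii) The lower bound follows from (ii), so let $E$ have finite perimeter. We show that, for smooth $\chi$ supported in an $\eta$-chart,

$$
\limsup_{\Lambda\to\infty}\Lambda T(\chi\ell_E;\Lambda)\le(1+C\eta)\frac4\pi\int\chi^2\,d\mathrm{Per}_E, \tag{A.6}
$$

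with $C$ depending only on $m$. Let $b$ be a step that vanishes on $[0,1-\eta]$ and equals one on $[1,\infty)$. Let $\zeta$ have Fourier transform $1-b(|\xi|)$. For $g=\chi\ell_E$, Plancherel's theorem gives

$$
\Lambda T^0(g;\Lambda)\le\frac12\int\zeta(h)\,\Lambda\|\Delta_{h/\Lambda}g\|^2\,dh .
$$

The measures $\Lambda|\Delta_{h/\Lambda}\ell_E|\,dx$ converge vaguely to $|\partial_h\ell_E|$. Thus $\Lambda\|\Delta_{h/\Lambda}g\|^2$ tends to $4\int\chi^2|h\cdot n_E|$, the integral being against Euclidean perimeter. It is also bounded by a constant times $|h|$. Finally, $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}dt$ gives

$$
\int\zeta(h)|h\cdot n_E|\,dh=\frac2\pi\int_0^\infty\frac{b(t)}{t^2}\,dt\le\frac{2}{\pi(1-\eta)}.
$$

Dominated convergence and (A.3) prove (A.6).

Take finitely many such $\chi_j$ with $\sum\chi_j^2=1$, and put $f=\sum\chi_j\Pi_\Lambda(\chi_j\ell_E)$. Cauchy–Schwarz gives $\|f-\ell_E\|^2\le\sum_jT(\chi_j\ell_E;\Lambda)$, and (A.1) gives $T(f;(1+\eta)\Lambda)=O(\Lambda^{-2})$. Apply (A.6) and let $\eta\to0$. ∎

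We next treat the population criterion. Put $q_N(t)=1/\{N\psi(t/\varepsilon)\}$ and $q(t)=t^{2s}$. For $s=\infty$, read $q$ as $0$ on $[0,1)$ and $\infty$ on $(1,\infty)$. The function $q_N$ is nondecreasing, $q_N(1)=1$, and $q_N(t)\to q(t)$ for $t\ne1$.

Fix $u\in(m/2,s)$, so that $u>1$. Iterating $\psi(2\lambda)\le2^{-2u}\psi(\lambda)$, which holds for large $\lambda$, gives

$$
q_N(t)\ge ct^{2u}\ \ (t\ge1),\qquad q_N(t)\le Ct^{2u}+\frac CN\ \ (t\le1),\qquad \varepsilon\ge cN^{-1/(2u)}. \tag{A.7}
$$

It also shows that $\mathcal H$ embeds in the Sobolev space $H^u$, and hence compactly in $C(M)$. Define

$$
Q(f)=\frac{\|f\|_\psi^2}{N}=\sum_iq_N(\varepsilon\lambda_i)\langle f,e_i\rangle^2,\qquad
\mathcal E(f,\ell)=Q(f)+\int w(f-\ell)^2dv .
$$

For a bounded, nondecreasing, left continuous $a$ with $a(0)=a(0+)=0$,

$$
\sum_ia(\varepsilon\lambda_i)\langle g,e_i\rangle^2=\int T(g;t/\varepsilon)\,da(t),\qquad\int\frac{da(t)}t=\int_0^\infty\frac{a(t)}{t^2}\,dt. \tag{A.8}
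$$

For a constant $w_0>0$, a beta integral gives

$$
\frac4\pi\int_0^\infty\frac{q(t)w_0}{q(t)+w_0}\,\frac{dt}{t^2}=c_sw_0^\theta, \tag{A.9}
$$

where the fraction is $w_0$ when $q=\infty$.

**Lemma 3.** (i) *If the $\ell_N$ are binary and $\mathcal E(f_N,\ell_N)=O(\varepsilon)$ along a sequence of $N$, then $\{\ell_N\}$ is relatively compact in $L^1$. If also $\ell_N\to\ell_E$, then $\liminf\mathcal E(f_N,\ell_N)/\varepsilon\ge c_s\mathcal A(E)$.*

(ii) *If $\mathcal A(E)<\infty$, there are $f_N\in\mathcal H$ with $\limsup\mathcal E(f_N,\ell_E)/\varepsilon\le c_s\mathcal A(E)$.*

**Proof.** (i) Since $q_N\ge1$ on $[1,\infty)$,

$$
T(\ell;1/\varepsilon)\le2Q(f)+2\|f-\ell\|^2\le C\mathcal E(f,\ell). \tag{A.10}
$$

Theorem 3 gives compactness and shows that $E$ has finite perimeter.

Fix $\eta\in(0,1)$. By inner regularity there are finitely many smooth $0\le\chi_j\le1$, with disjoint supports and equal to one on open sets $V_j$, such that $\sum_jw_j^\theta\mathrm{Per}_E(V_j)\ge\mathcal A(E)-\eta$. Here $w_j$ is the minimum of $w$ on the support of $\chi_j$.

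Let $b$ be a step with $b^2\le(1-\eta)q$ if $s<\infty$, or a step vanishing on $[0,1+\eta]$ if $s=\infty$. Then $b^2\le q_N$ for large $N$, and (A.1) gives

$$
\mathcal E(f_N,\ell_N)\ge\sum_j\big\{\|b(\varepsilon L)(\chi_jf_N)\|^2+w_j\|\chi_jf_N-\chi_j\ell_N\|^2\big\}-o(\varepsilon).
$$

Minimize over each coefficient of $\chi_jf_N$. The $j$th term is then at least $\sum_ia_j(\varepsilon\lambda_i)\langle\chi_j\ell_N,e_i\rangle^2$, where $a_j=b^2w_j/(b^2+w_j)$.

For each $t>0$, apply Theorem 3(ii) on $V_j$ to the functions $\Pi_{t/\varepsilon}(\chi_j\ell_N)$. With (A.8) and Fatou's lemma, this yields

$$
\liminf\frac{\mathcal E(f_N,\ell_N)}\varepsilon\ge\sum_j\frac4\pi\mathrm{Per}_E(V_j)\int_0^\infty\frac{a_j(t)}{t^2}\,dt .
$$

Let $b^2$ approach $(1-\eta)q$ if $s<\infty$, or $\infty$ on $(1+\eta,\infty)$ if $s=\infty$. Then let $\eta\to0$ and use (A.9).

(ii) Take smooth $\chi_j$ with $\sum\chi_j^2=1$, supported in $\eta$-charts, and constants $w_j$ with $w\le w_j\le(1+\eta)w$ on their supports. Fix $0<\tau<\tau'$, with $\tau'<1$ if $s=\infty$. Define

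$$
g_j=\frac{w_j}{w_j+q(\varepsilon L)}\,\Pi_{\tau/\varepsilon}(\chi_j\ell_E),\qquad \tilde f=\sum_j\chi_jg_j,\qquad f=\Pi_{\tau'/\varepsilon}\tilde f.
$$

Let $a_j=qw_j/(q+w_j)$ on $[0,\tau]$ and $a_j=w_j$ beyond $\tau$. Then

$$
\sum_j\big\{\|q(\varepsilon L)^{1/2}g_j\|^2+w_j\|g_j-\chi_j\ell_E\|^2\big\}=\sum_{j,i}a_j(\varepsilon\lambda_i)\langle\chi_j\ell_E,e_i\rangle^2=:Y_N.
$$

By (A.6), $\Lambda T(\chi_j\ell_E;\Lambda)$ is bounded over $\Lambda>0$. Hence (A.8) and the reverse Fatou lemma give

$$
\limsup\frac{Y_N}\varepsilon\le(1+C\eta)\sum_j\frac4\pi\int\chi_j^2\,d\mathrm{Per}_E\int_0^\infty\frac{a_j(t)}{t^2}\,dt<\infty.
$$

We claim that $\mathcal E(f,\ell_E)\le Y_N+o(\varepsilon)$. By (A.1), $\|f-\tilde f\|=O(\varepsilon)$. By pointwise Cauchy–Schwarz, $\int w(\tilde f-\ell_E)^2\le\sum_jw_j\|g_j-\chi_j\ell_E\|^2$. This handles the second term of $\mathcal E$, and it shows that $\|f-\ell_E\|^2=O(\varepsilon)$. With (A.5) and Theorem 3(iii), we also get $\varepsilon^2\|\nabla f\|^2\le CS(f;1/\varepsilon)=O(\varepsilon)$.

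Given $\gamma>0$, choose a step $b$ with $q-\gamma t^2\le b^2\le q$ on $[0,\tau']$, taking $b=0$ if $s=\infty$. By (A.7), $q_N\le b^2+2\gamma t^2+C/N$ on that interval for large $N$. Using (A.1) and Cauchy–Schwarz once more,

$$
Q(f)\le\|b(\varepsilon L)\tilde f\|^2+C\gamma\varepsilon+o(\varepsilon)\le\sum_j\|q(\varepsilon L)^{1/2}g_j\|^2+C\gamma\varepsilon+o(\varepsilon).
$$

Neither $f$ nor $C$ depends on $\gamma$, so the claim follows.

Let $\tau\to\infty$ if $s<\infty$, or $\tau\to1$ if $s=\infty$, and then let $\eta\to0$. Identity (A.9) and a diagonal argument finish the proof. ∎

We now pass to the sample. Let $\mathbf K=[k(z_i,z_j)]$ and $\boldsymbol\Sigma=\mathbf K+\mathrm{diag}\{\sigma^2(z_i)\}$. Put $|f|_k=\min_{b\in\mathbb R}\|f-b\|_k$. The kernel ridge identity gives

$$
J(\boldsymbol\ell):=\min_b(\boldsymbol\ell-b\mathbf 1)'\boldsymbol\Sigma^{-1}(\boldsymbol\ell-b\mathbf 1)
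=\min_{f\in\mathcal H}\Big\{|f|_k^2+\sum_i\frac{(f(z_i)-\ell_i)^2}{\sigma^2(z_i)}\Big\}. \tag{A.11}
$$

**Lemma 4.** (i) *Almost surely, every sequence of label vectors with $J(\boldsymbol\ell^N)=O(N\varepsilon)$, along any sequence of $N$, has a subsequence that converges to a set $E$ and satisfies $\liminf J(\boldsymbol\ell^N)/(N\varepsilon)\ge c_s\mathcal A(E)$.*

(ii) *For each fixed $E$, $\limsup J(\boldsymbol\ell_E)/(N\varepsilon)\le c_s\mathcal A(E)$ almost surely.*

**Proof.** The quadratic form $|f|_k^2-\|f\|_\psi^2$ is compact on $\mathcal H$. A bounded sequence in $\mathcal H$ that tends to zero in $L^2$ is weakly null. Arguing by contradiction, for every $\eta>0$ there is $C_\eta$ with

$$
\big|N^{-1}|f|_k^2-Q(f)\big|\le\eta Q(f)+C_\eta\|f\|^2/N. \tag{A.12}
$$

Let $\delta=(N^{-1}\log^2N)^{1/m}$. By (A.7), $\delta=o(\varepsilon)$. Partition $M$ into the Voronoi cells $V$ of a maximal $\delta$-separated set. Each has diameter at most $2\delta$ and probability of order $\delta^m$. For the empirical measure $P_N$, Chernoff's bound and the Borel–Cantelli lemma give $\max_V|P_N(V)/P(V)-1|\to0$ almost surely.

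Put $\Omega(f)^2=\sum_VP(V)(\operatorname{osc}_Vf)^2$, and write $\mathcal E(f)=\mathcal E(f,\operatorname{sign}f)$. The Sobolev and Poincaré inequalities, rescaled to balls of radius $C\delta$ with bounded overlap, give

$$
\Omega(f)^2\le C\big(\delta^2\|f\|_{H^1}^2+\delta^{2u}\|f\|_{H^u}^2\big).
$$

By (A.7), $t^2+t^{2u}\le C\{\min(1,t^2)+q_N(t)\}$. By (A.5) and (A.10), $S(f;1/\varepsilon)\le C\{\mathcal E(f)+\varepsilon^2\}$. Also $\|f\|^2\le C\{1+\mathcal E(f)\}$. Therefore

$$
\Omega(f)^2\le C(\delta/\varepsilon)^2\{\mathcal E(f)+\varepsilon^2\},\qquad f\in\mathcal H. \tag{A.13}
$$

(i) Let $f=f_N$ attain (A.11), and put $g=|f|-1$. Comparing values within each cell gives

$$
\|g/\sigma\|_{L^2(P)}\le(1+o(1))\|g/\sigma\|_{L^2(P_N)}+C\Omega(f),
$$

uniformly in $f$. Since $|g(z_i)|\le|f(z_i)-\ell_i^N|$ and $N\varepsilon\to\infty$, (A.12) and (A.13) yield

$$
\mathcal E(f_N)\le(1+o(1))J(\boldsymbol\ell^N)/N+o(1)\{\mathcal E(f_N)+\varepsilon\}.
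$$

Hence $\mathcal E(f_N)\le J(\boldsymbol\ell^N)/N+o(\varepsilon)$. Lemma 3(i) provides a subsequence with $\operatorname{sign}f_N\to\ell_E$ and the required lower bound.

For continuous $\varphi$, consider the four quantities

$$
N^{-1}\sum_i\ell_i^N\varphi(z_i),\qquad \int f_N\varphi\,dP_N,\qquad\int f_N\varphi\,dP,\qquad\int(\operatorname{sign}f_N)\varphi\,dP.
$$

Their successive differences tend to zero because $J/N$, $\Omega(f_N)$, and $\mathcal E(f_N)$ do. So $\boldsymbol\ell^N$ converges to $E$.

(ii) Assume $\mathcal A(E)<\infty$, and take the nonrandom $f_N$ of Lemma 3(ii). On a cell, $||f_N|-1|$ is at most its root mean square plus the oscillation of $f_N$. By (A.13), $\|f_N\|_\infty^2\le C(1+\varepsilon\delta^{-m})$.

The independent variables $(f_N-\ell_E)^2(z_i)/\sigma^2(z_i)$ are thus bounded by $CN\varepsilon/\log^2N$, and their mean is $O(\varepsilon)$. By Bernstein's inequality, their average exceeds their mean by $\gamma\varepsilon$ with probability at most $\exp(-c_\gamma\log^2N)$. This is summable. Insert $f_N$ in (A.11) and use (A.12). ∎

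**Lemma 5.** *Let $R(\boldsymbol\ell)=D^2_{\rm MDP}(\boldsymbol\ell)J(\boldsymbol\ell)/\{4(d-N+2)\}$, so that $F_N=J/(N\varepsilon R)$. Almost surely, $c\le R(\boldsymbol\ell)\le C$ for all nonconstant $\boldsymbol\ell$ and all large $N$. Also, for each $A<\infty$, $R\to1$ uniformly over those $\boldsymbol\ell$ with $J(\boldsymbol\ell)\le AN\varepsilon$. The same holds for the subsample in any union of components of $M$, with its size replacing $N$ in $d-N+2$.*

**Proof.** Condition on the latent points. Let the columns of $\mathbf U$ be an orthonormal basis of $\mathbf 1^\perp$. Then $\mathbf X\mathbf U=\boldsymbol\Gamma(\mathbf U'\boldsymbol\Sigma\mathbf U)^{1/2}$, where $\boldsymbol\Gamma$ is a $d\times(N-1)$ standard Gaussian matrix. With $\mathbf y=(\mathbf U'\boldsymbol\Sigma\mathbf U)^{-1/2}\mathbf U'\boldsymbol\ell$, we have $J(\boldsymbol\ell)=\mathbf y'\mathbf y$ and

$$
(d-N+2)R(\boldsymbol\ell)=\frac{\mathbf y'\mathbf y}{\mathbf y'(\boldsymbol\Gamma'\boldsymbol\Gamma)^{-1}\mathbf y}\sim\chi^2_{d-N+2}.
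$$

The singular values of $\boldsymbol\Gamma$ lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). Together with (b), this proves the first assertion.

For a fixed $\boldsymbol\ell$, $\Pr(|R-1|>\gamma)\le2e^{-c_\gamma N}$. It remains to show that only $e^{o(N)}$ label vectors have $J\le AN\varepsilon$.

By Mercer's theorem, $\mathbf K$ is a matrix of rank at most $p$ plus a positive semidefinite matrix of trace at most $N\eta_p$, where $\eta_p\to0$ does not depend on the sample. So $\boldsymbol\Sigma$ has $o(N)$ eigenvalues above $1+\max\sigma^2$. Let $\mathcal V$ be spanned by their eigenvectors and $\mathbf 1$. Then $J(\boldsymbol\ell)\ge c\operatorname{dist}(\boldsymbol\ell,\mathcal V)^2$.

A label vector with $J\le AN\varepsilon$ therefore agrees with the sign pattern of a member of $\mathcal V$, except in $O(N\varepsilon)=o(N)$ entries. By Sauer's lemma there are at most $\sum_{i\le\dim\mathcal V}\binom Ni=e^{o(N)}$ such patterns. The exceptional entries can be chosen in $e^{o(N)}$ ways. A union bound and the Borel–Cantelli lemma finish the proof. The argument is unchanged for each of the finitely many subsamples. ∎

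**Proof of Theorem 1.** By the strong law, $\boldsymbol\ell_E$ converges to $E$. The two parts of Lemma 4 give $J(\boldsymbol\ell_E)/(N\varepsilon)\to c_s\mathcal A(E)$. By Lemma 5, $R(\boldsymbol\ell_E)\to1$ if this limit is finite, and $R(\boldsymbol\ell_E)$ stays bounded if it is not. ∎

**Proof of Theorem 2.** Let $E$ be a least-area cut. If $P(E)$ equals $\alpha$ or $1-\alpha$, add or remove a small ball to make both size constraints strict. A ball of radius $t$ adds at most $Ct^{m-1}$ to the area. So there are sets with $\alpha<P(E)<1-\alpha$ and area arbitrarily near $A_\alpha$. Their label vectors are eventually admissible, and Theorem 1 gives $\limsup\min F_N\le c_sA_\alpha$.

Now let $\boldsymbol\ell^N$ be admissible, with $F_N(\boldsymbol\ell^N)$ bounded along a subsequence. Lemma 5 gives first $J(\boldsymbol\ell^N)=O(N\varepsilon)$, and then $F_N(\boldsymbol\ell^N)=J(\boldsymbol\ell^N)/(N\varepsilon)+o(1)$. By Lemma 4(i), a further subsequence converges to a set $E$ with

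$$
\liminf F_N(\boldsymbol\ell^N)\ge c_s\mathcal A(E). \tag{A.14}
$$

Taking $\varphi=1$ shows that $\alpha\le P(E)\le1-\alpha$. This proves (i) and (ii).

For (iii), approximate $\ell_{E^*}$ in $L^1(P)$ by a sequence of continuous functions and apply the strong law to the errors. Convergence to $E^*$ or to its complement then implies $|N^{-1}\sum_i\ell_i^N\ell_{E^*}(z_i)|\to1$. ∎

**Proof of Theorem 4.** Consider a node formed by the observations in a union $M'$ of at least two components. Every split of $M'$ along components is eventually admissible. Let $J_0$ be the infimum of $|f|_k^2$ over those $f\in\mathcal H$ that are binary on $M'$ and take both values there. It is finite because locally constant functions lie in $\mathcal H$. By (A.11) and Lemma 5, an MDP split $\boldsymbol\ell^N$ of the node has $\limsup J(\boldsymbol\ell^N)\le J_0$.

Let $f_N$ attain (A.11) for the node. Both $|f_N|_k$ and the values of $f_N$ at the observations are bounded, so $f_N$ is bounded in $\mathcal H$. Any subsequence has a further subsequence converging weakly and uniformly to some $f$. Since $\sum_i(|f_N(z_i)|-1)^2$ is bounded, $|f|=1$ on $M'$. Thus $f$ is constant on each component of $M'$.

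For large $N$, each index with $\ell_i^N\ne f(z_i)$ contributes at least $1/\max\sigma^2$ to (A.11). The number of these indices is therefore bounded, and the size constraint forces $f$ to take both values on $M'$. Hence $\liminf|f_N|_k^2\ge|f|_k^2\ge J_0$. This leaves no room for even one such index. So the MDP split eventually follows the components. By Lemma 5 its squared distance is at least $cd$, so the node is not terminal.

Next consider a node formed by one component $M'$, with $n\sim P(M')N$ observations. The restriction of $k$ to $M'$ satisfies (d), because its squared norm is given by a Schur complement of $I+B$. Every admissible split has groups of size at least $\alpha n$ for large $N$. Lemma 4(i), applied to the connected manifold $M'$, gives $J\ge cn\varepsilon_n$ for all these splits. By Lemma 5 and (A.7),

$$
\max D^2_{\rm MDP}/d\le CN^{-1+1/(2u)}=o(N^{-1/2}).
$$

So this node is terminal. There are finitely many unions of components, and induction down the tree completes the proof. ∎

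**Proof of Theorem 5.** Fix $\gamma\in(0,1)$ and a set $E$ with $\alpha<P(E)<1-\alpha$ and $\mathcal A(E)<A_\alpha+\gamma$. By smooth approximation in $BV$, there are smooth $g$ arbitrarily near $\ell_E$ in $L^1$ with

$$
\int w^\theta|\nabla g|\,dv<2(A_\alpha+\gamma). \tag{A.15}
$$

Consider the finite sums $g=b+\sum_t\beta_tk(\cdot,z_t)$ with rational coefficients and $\sum_t\beta_t=0$. They are almost surely dense in $\mathcal H$, since a function orthogonal to every $k(\cdot,z_t)-k(\cdot,z_1)$ is constant. They are therefore dense in $H^1$. So one of them satisfies (A.15) and has $\alpha<P(g>y)<1-\alpha$ for all $|y|<1-\gamma$. By the coarea formula, for a set of such levels $y$ of positive measure,

$$
\mathcal A(\{g>y\})\le(A_\alpha+\gamma)/(1-\gamma). \tag{A.16}
$$

Fix the coefficients and condition on the finitely many latent points that define $g$. For almost every $y$, two statements hold almost surely.

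First, the bound in Lemma 4(ii) holds for $\{g>y\}$. The conditioned observations contribute only $O(N\varepsilon/\log^2N)$ in its proof.

Second, only $O(\sqrt N\log N)$ indices have $|g(z_i)-y|\le N^{-1/2}\log N$. This follows from Chernoff's bound wherever the distribution function of $g$ has a finite derivative.

By Fubini's theorem and countability, almost surely both statements hold for all rational coefficients and almost every $y$. Choose such a $y$ satisfying (A.16).

Since $\sum\beta_t=0$, the means $\mu_a$ shift all scores equally, and we may set them to zero. Bernstein's inequality for products of normal variables gives, almost surely,

$$
d^{-1}\mathbf x_i'\sum_t\beta_t\mathbf x_t=g(z_i)-b+O\big(\sqrt{\log N/N}\big),
$$

uniformly over all indices other than those defining $g$. A positive integer multiple of $\boldsymbol\beta$, padded with zeros, eventually belongs to the search. So some admissible candidate differs from $\boldsymbol\ell_{\{g>y\}}$ in $O(\sqrt N\log N)=o(N\varepsilon)$ entries.

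Now $\sqrt J$ is a seminorm bounded by a constant times the Euclidean norm. With Lemma 5, the candidate has $\limsup F_N\le c_s(A_\alpha+\gamma)/(1-\gamma)$. Let $\gamma\to0$, and use Theorem 2(i) and $A_\alpha>0$. ∎

**Proof of Proposition 1.** Let $\mathcal Y$ be the space of spherical harmonics of degree $2p$, with orthonormal basis $h_1,\ldots,h_{4p+1}$. Take

$$
k(z,z')=k_\psi(z,z')+a\sum_jh_j(z)h_j(z'),\qquad a>\psi(0).
$$

Then (d) holds, and $\mathcal Y$ is the top eigenspace of the integral operator, with a spectral gap.

After the $\mu_a$ are removed, the entries of $d^{-1}\mathbf X'\mathbf X-\boldsymbol\Sigma$ tend to zero uniformly, almost surely. So $\mathbf Z'\mathbf Z/(dN)$ differs from the doubly centered $\mathbf K/N$ by $o(1)$ in operator norm. Truncate the Mercer series, and apply the strong law and the Davis–Kahan theorem. Each of the first $p$ eigenvectors, scaled to length $\sqrt N$, is then within $o(\sqrt N)$ of $(h(z_i))_{i\le N}$ for some $h\in\mathcal Y$ with $\int h^2dP=1$.

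Admissible thresholds are bounded, by Chebyshev's inequality, and the level sets of such an $h$ are null. Every sequence of the splits in question therefore has a subsequence converging to a set $\{h>y\}$ or its complement. This set is invariant under $z\mapsto-z$, because $h$ has even degree.

A cap of probability $\alpha$ is disjoint from its antipodal image. So every symmetric set differs from the cap, and from its complement, on a set of probability at least $\alpha$.

The symmetric sets with probability in $[\alpha,1-\alpha]$ form a closed class in $L^1$. Their least area $A'$ is thus attained, and $A'>A_\alpha$. By (A.14) and Theorem 2(i), the upper limit of the ratio of squared distances is at most $A_\alpha/A'<1$. ∎
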